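# A Uniform Erlang Law for Revenue Maximizing Thresholds under Smooth Regular Task Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cloud service provider sells $n$ identical virtual machines (VMs) before a deadline to tasks that arrive as a Poisson process. Farooq and Zhu described the revenue maximizing threshold by an implicit integral equation. We show that this equation misses the optimum for every $n\ge2$, already for exponential tasks, and we replace it by an explicit law. We assume a smooth increasing virtual valuation that vanishes at the monopoly price, and a bounded local tail index that is eventually below one. The optimal acceptance probability is then given by Erlang's loss formula, evaluated at an effective number of VMs. We enclose this number between two sequences $n+O(\log n)$ that do not depend on the horizon or the arrival rate. Under one more smoothness condition we find the logarithmic correction, which leaves a relative error $O(1/n)$ uniformly over all loads. When supply and demand are balanced, the correction contains a universal constant $\kappa\approx0.397$. If the virtual valuation has a bounded inverse hazard rate, pricing by Erlang's formula loses at most a constant times the blocking probability. This loss is $O(n^{-1/2})$ in the balanced case, where we show that the re-solving heuristic loses $\Theta(1)$.

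## I. Introduction

Internet of Things applications send much of their computation to the cloud. A cloud service provider (CSP) with a limited stock of VMs must answer each request when it arrives, and it does so by posting a price. The price acts as a qualification threshold, since only sufficiently complex tasks are worth running at that price.

The right threshold depends on the load. With abundant VMs it is close to the monopoly price. With scarce VMs it should roughly exhaust the stock at the deadline. Between these cases, random fluctuations decide whether the stock runs out. Sales, failures and changes in traffic move the CSP from one situation to another, so a useful formula has to hold in all of them.

The problem belongs to the theory of sequential assignment [2], [3] and dynamic pricing [4]. Theorem 2 of Farooq and Zhu [1] states that the optimal threshold solves a scalar integral equation. Its derivation uses one threshold curve for all future sales, and Section V shows that the equation does not give the optimum for $n\ge2$. The exact optimum solves a system of $n$ differential equations due to Gallego and van Ryzin [4]. This system has explicit solutions for exponential demand [4], [5] and for constant elasticity [6]. For general distributions, Abdallah and Reed [7] give separate approximations in three asymptotic regimes. The limit of a fixed stock and a growing market is studied in [8]–[10], and diffusion-scale optimality in [11].

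Among explicit policies, the re-solving heuristic loses $O(\log n)$ by a result of Jasin [12]. Wang and Wang [13] improved this to $O(1)$ against the optimal policy, for smooth strongly concave revenue in discrete time. Their bound depends on the ratio of supply to demand and excludes the balanced case, where their experiments suggest an unbounded loss.

We work under the smoothness and tail conditions of Section II, which are stronger than the hypotheses stated in [1]. Our results are as follows.

1. The optimal threshold lies between two Erlang formulas for every stock, horizon and arrival rate. The bounds are sharp for generalized Pareto tasks (Theorem 2).
2. If the tail index is also Lipschitz, one formula gives the optimal acceptance probability with relative error $O(1/n)$ at every load (Theorem 3).
3. If the virtual valuation has a bounded inverse hazard rate, the Erlang policy has a uniformly bounded loss, which tends to zero in the balanced case. Re-solving loses $\Theta(1)$ in that case, which settles the Poisson version of the case left open in [13] (Theorem 4).

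To our knowledge, earlier work gives neither a threshold expansion that is uniform in the load nor an explicit policy with vanishing loss in the balanced case for such a class of distributions.

## II. System Model

We use the model of [1]. At time $t\in[0,T]$ the CSP has $n$ identical VMs, each of which can be sold once. Requests arrive as a Poisson process of rate $\lambda$. Their complexities are i.i.d. and nonnegative, with finite mean, density $f$ and survival function $\bar F$. A task of complexity $x$ values a VM of efficiency $q$ at $qx$. Since $q$ only scales the revenue, we set $q=1$. We also omit charges that do not depend on the allocation.

### A. Allocation & Pricing Rule

The CSP posts a threshold $y$, and a task with $x\ge y$ receives a VM at price $y$. Let $x^*$ maximize $x\bar F(x)$, and let $\psi(x)=x-\bar F(x)/f(x)$ be the virtual valuation. We measure the remaining time by the *load* $u$ and the threshold by the *relative acceptance rate* $a$:
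$$u=\lambda\bar F(x^*)(T-t),\qquad a=\bar F(y)/\bar F(x^*).$$
For $a\in(0,1]$, define
$$p(a)=\bar F^{-1}(a\bar F(x^*)),\quad r(a)=ap(a),\quad g(a)=-ar''(a),\quad \xi(a)=-\frac{ag'(a)}{g(a)}.$$
Then $r'(a)=\psi(p(a))$. The function $g$ is the inverse hazard rate of the virtual valuation, and $\xi$ is its local tail index.

**Assumption A.** From $x^*$ up to the upper end of the support (excluded), $f$ is positive and $C^2$, and $\psi'>0$. Also $\psi(x^*)=0$, the function $\xi$ is bounded, and $\limsup_{a\to0}\xi(a)<1$.

**Assumption B.** The function $\xi$ is Lipschitz in $\log a$.

The generalized Pareto law $\bar F(x)=(1+\gamma x)^{-1/\gamma}$ with $\gamma<1$ has $\xi\equiv\gamma$. It includes the uniform ($\gamma=-1$) and exponential ($\gamma=0$) laws. Both assumptions also hold for the half-normal law and for gamma and Weibull laws of shape at least one.

Constants $C$ and constants in $O(\cdot)$ depend only on the distribution unless stated otherwise. A dot denotes differentiation with respect to the load.

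Fix $\xi_-\le0\le\xi_+$ with $\xi_-\le\xi\le\xi_+$. Integrating $\xi(a)/a$ gives, for some $\gamma_0\in[0,1)$ and all $0<v\le a\le1$,
$$(a/v)^{\xi_-}\le g(v)/g(a)\le\min\{(a/v)^{\xi_+},\,C(a/v)^{\gamma_0}\}.\tag{1}$$
Hence there is $K\ge1$ with $\int_0^ag\le Kag(a)$ for all $a$. When $\xi_+<1$, we take $K=1/(1-\xi_+)$.

Let $\Psi(\Delta)=\sup_{y\ge0}(y-\Delta)\bar F(y)/\bar F(x^*)$. This function is nonincreasing and Lipschitz. For $\Delta=r'(a)$ the supremum is attained at $p(a)$, and
$$\Psi(r'(a))=r(a)-ar'(a)=\int_0^ag(v)\,dv.\tag{2}$$

**Theorem 1 (Adapted from [4]).** *The optimal expected revenue $V_n(u)$ solves $\dot V_n=\Psi(\Delta_n)$, where $\Delta_n=V_n-V_{n-1}$ and $V_0\equiv0$, $V_n(0)=0$. It is optimal to post a threshold that attains $\Psi(\Delta_n)$.*

We write $y_n(t)$ for the optimal threshold and $a_n(u)$ for its relative acceptance rate.

## III. Methodology

For real $\nu$, define the continued Erlang loss function $B$ and its complement $A$ by
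$$\frac1{B(\nu,u)}=\int_0^\infty e^{-w}\Big(1+\frac wu\Big)^{\nu}dw,\qquad A(\nu,u)=1-B(\nu,u).$$
For integers we write
$$B_n(u)=\frac{u^n/n!}{\sum_{j=0}^nu^j/j!},\qquad A_n=1-B_n,\qquad \delta_n=A_n-A_{n-1}.$$
The known solution for exponential tasks [4] is $a_n=A_n$. We show that other distributions change only the number of VMs in this formula, and only by a logarithmic amount.

Define increasing sequences $\overline c_n$ and $\underline c_n$ by
$$\int_{c_{n-1}}^{c_n}(c_n/v)^\gamma\,dv=1,\qquad n\ge2.\tag{3}$$
For $\overline c$ take $\gamma=\xi_-$ and $\overline c_1=1-\xi_-$. For $\underline c$ take $\gamma=\xi_+$ and $\underline c_1=1/K$. Up to a change of variables, (3) is the recursion of McAfee and te Velde [6], which also governs the limit $u\to\infty$ in [8], [9]. Here it controls every finite $u$.

**Theorem 2.** *Under Assumption A, for every $n\ge1$ and $u>0$,*
$$\bar F(y_n(t))=\bar F(x^*)\,A(\nu_n(u),u)\quad\text{with}\quad\underline c_n\le\nu_n(u)\le\overline c_n.\tag{4}$$
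*The bounds satisfy $\underline c_n=n-\frac{\xi_+}2\log n+O(1)$ and $\overline c_n=n-\frac{\xi_-}2\log n+O(1)$. If $\xi_+<1$, then with $H_n=\sum_{j\le n}1/j$,*
$$n-\frac{\xi_+}{1-\xi_+}H_n\le\nu_n(u)\le n+|\xi_-|H_n.\tag{5}$$
*For the generalized Pareto law of index $\xi_-$, $\nu_n(u)\to\overline c_n$ as $u\to\infty$. For that of index $\xi_+<1$, $\nu_n(u)\to\underline c_n$.*

*Proof.* See Appendix A. ∎

The next theorem finds the logarithmic term at every load. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put
$$\kappa=\frac13\int_{-\infty}^\infty\frac{\phi(z)^3}{\Phi(z)^2}\,dz\approx0.397,$$
$$\Lambda_n(u)=\kappa\log n+(1-\kappa)\log\big(1+nB_n(u)^2\big).$$

**Theorem 3.** *Under Assumptions A and B, uniformly over $n\ge1$ and $u>0$,*
$$a_n(u)=A_n(u)-\tfrac12\,\xi(A_n(u))\,\delta_n(u)\,\Lambda_n(u)+O\big(A_n(u)/n\big).\tag{6}$$

*Proof.* See Appendix C. ∎

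**Corollary 1.** *Under Assumptions A and B, fix $\varepsilon,L>0$ and let $n\to\infty$. With constants that may depend on $\varepsilon$ and $L$,*
$$\nu_n(u)=\begin{cases}n-\frac12\,\xi(n/u)\log n+O(1)&\text{if }n\le(1-\varepsilon)u,\\[2pt] n-\frac\kappa2\,\xi(1)\log n+O(1)&\text{if }|n-u|\le L\sqrt n.\end{cases}$$

*Proof.* We use Lemma 2 of Appendix B. Part (b) in the first case, and parts (b) and (f) in the second, give $A_n/n=O(\delta_n)$ and $\delta_m=\delta_n(1+O(n^{-1/3}))$ for $m=n+O(\log n)$. Since $A$ is concave in $\nu$ (Lemma 1), Theorem 2 yields $a_n-A_n=(\nu_n-n+o(1))\delta_n$. Now compare with (6). In the first case $\Lambda_n=\log n+O(1)$, and in the second $\Lambda_n=\kappa\log n+O(1)$. In both, part (d) gives $A_n=\min(1,n/u)(1+O(n^{-1/2}))$. ∎

## IV. Adaptive Allocation and Pricing Policy

A policy prescribes a relative acceptance rate $b_m(s)$, and hence a price $p(b_m(s))$, when $m$ VMs and load $s$ remain. Its *loss* is $V_n(u)$ minus its expected revenue from the state $(n,u)$. We compare three policies.

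- The *Erlang policy* uses $b_m(s)=A_m(s)$.
- The *re-solving policy* [12], [13] uses $b_m(s)=\min(1,m/s)$.
- The *corrected policy* uses the exact rate $a_m(s)$ for $m\le m_0$. For $m>m_0$ it uses the explicit part of (6), capped at $1$.

**Theorem 4.** *Let Assumption A hold.*

*(a) For all $n$ and $u$, the Erlang policy loses at most $C\,B_n(u)\max_{[A_n(u),1]}g$. If $-k\le\xi\le0$, it also loses at most $2.3\,k^2g(1)$.*

*(b) If $g$ is bounded, the re-solving policy loses at most $C$ for all $n$ and $u$. It loses at least $1/C$ when $u=n$ and $n$ is large.*

*(c) If $g$ is bounded, Assumption B holds and $m_0\ge C$, the corrected policy loses at most $C/m_0$ for all $n$ and $u$.*

*Proof.* See Appendix D. ∎

Lemma 2(d) gives $B_n(u)\le(1-n/u)^++u^{-1/2}$. For bounded $g$, the Erlang policy therefore loses $O(u^{-1/2})$ whenever $n\ge u-O(\sqrt u)$. Under the conditions of (c), tabulating $O(1/\varepsilon)$ stock levels gives a loss of at most $\varepsilon$, however large the stock is.

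All upper bounds are uniform in the state. After an unforeseen change in the stock or the arrival rate, they apply from the new state with the same constants. We make no claim about policies that anticipate such changes.

## V. Examples & Discussions

**The equation of [1].** Take $\bar F(x)=e^{-x}$. The integral equation of [1] reads
$$y(t)=1+\lambda\int_t^Te^{-y(s)}J_n(t,s)\,ds.$$
The numerator of its kernel telescopes, which gives $J_n(t,s)=B_{n-1}\big(\lambda\int_t^se^{-y}\big)$.

Let $\hat a=e^{1-y}$, let $G(u)=\int_0^u\hat a$, and let $P_m(v)=\Pr(\mathrm{Poisson}(v)\le m)$. Since $(\log P_{n-1})'=-B_{n-1}$, the equation becomes $\dot G=\hat a=P_{n-1}(G)$. Thus $u=\int_0^Gdv/P_{n-1}(v)$, and l'Hôpital's rule gives $u\hat a\to1$ as $u\to\infty$.

The optimum instead satisfies $ua_n=uA_n\to n$. In this limit the threshold of [1] is too high by $\log n$, so it is not optimal for any $n\ge2$.

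**Uniform tasks.** On $[0,1]$ we have $p(a)=1-a/2$, $g(a)=a$ and $\xi=-1$. Hence $\underline c_n=n$ and $\overline c_n=1+\sqrt{1+\overline c_{n-1}^{\,2}}$, with first values $2$, $3.236$, $4.387$, $5.500$. For $n=1$ the exact rate is $2/(2+u)$, which lies between $A_1$ and $A_2$ as (4) requires.

For the parameters $n=100$, $\lambda=100$ and $T=12$ used in [1], the load is $u=600$. Then (5) and Lemma 2 give $0.912\le y_{100}(0)\le0.917$. For every choice of these parameters, the Erlang policy loses at most $2.3$ in total.

## VI. Conclusion

For the smooth regular distributions of Assumption A, Erlang's formula describes the revenue maximizing threshold at every load, up to a logarithmic shift in the number of VMs. Under Assumption B we have identified the shift. Our proofs do not cover gaps in the support, virtual valuations that need ironing, or the case $\psi(x^*)>0$. These cases, and VMs that return after use, remain to be studied.

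## Appendix A: Proof of Theorem 2

The first lemma is classical. Concavity for $\nu\ge0$ is due to Jagers and van Doorn [14]. We include a proof because we also need negative $\nu$.

**Lemma 1.** *On the real line, $A(\cdot,u)$ is strictly increasing and concave, $A(0,u)=0$, and $-\log B(\cdot,u)$ is convex. Moreover,*
$$\partial_uB(\nu,u)=B(\nu,u)\big[\nu/u-A(\nu,u)\big]=A(\nu,u)\big[A(\nu,u)-A(\nu-1,u)\big].\tag{7}$$

*Proof.* Write $I_\nu=1/B(\nu,u)=u\int_0^\infty e^{(\nu+1)l-u(e^l-1)}dl$. Let $L$ have density proportional to this integrand. Then
$$\partial_\nu\log I_\nu=\mathbb EL>0,\quad\partial_\nu^2\log I_\nu=\operatorname{Var}L,\quad\partial_\nu^2B=B\,[2(\mathbb EL)^2-\mathbb EL^2].$$
The density is log-concave on $[0,\infty)$, so $L$ has an increasing failure rate. Such a variable satisfies $\mathbb EL^2\le2(\mathbb EL)^2$ [15]. This proves the first sentence.

Integration by parts gives $I_\nu=1+(\nu/u)I_{\nu-1}$. The form $I_\nu=u^{-\nu}e^u\int_u^\infty w^\nu e^{-w}dw$ gives $\partial_uI_\nu=(1-\nu/u)I_\nu-1$. These two identities imply (7). ∎

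**Step 1: a rearrangement inequality.** Let $c$ be either sequence, with $c_0=0$, and put $\hat a_n=A(c_n,u)$. We suppress $u$ and write $A'=\partial_\nu A$. We claim that
$$\int_{\hat a_{n-1}}^{\hat a_n}\frac{g(v)}{g(\hat a_n)}\,dv\ \ge\ A(c_n)-A(c_n-1)\tag{8}$$
for $c=\overline c$, and that the reverse inequality holds for $c=\underline c$.

Let $\omega(\nu)=(c_n/\nu)^\gamma$ on $(c_{n-1},c_n]$ and $\omega=0$ elsewhere. For $c=\underline c$ and $n=1$, use instead $\omega=K$ on $(0,1/K]$. In every case $\int\omega=1$.

Concavity gives $A(c_n)/A(\nu)\le c_n/\nu$ for $0<\nu\le c_n$. By (1) and the definition of $K$, the left side of (8) is at least $\int\omega A'$ for $\overline c$, and at most $\int\omega A'$ for $\underline c$.

The function $\omega-\mathbf 1_{[c_n-1,c_n]}$ has integral zero. For $\overline c$ we have $\omega\le1$, so this function is first nonnegative and then nonpositive. For $\underline c$ we have $\omega\ge1$ on its support, so the order is reversed. Since $A'$ is nonincreasing, the claim follows.

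**Step 2: comparison.** By Theorem 1, $\dot\Delta_n=\Psi(\Delta_n)-\Psi(\Delta_{n-1})$, where the last term is absent for $n=1$. Put $\hat\Delta_n=r'(\hat a_n)$. Then $\hat\Delta_n(0+)=r'(1)=0$, and by (7) its derivative is $g(\hat a_n)[A(c_n)-A(c_n-1)]$. For $\overline c$, (2) and (8) bound this derivative above by $\Psi(\hat\Delta_n)-\Psi(\hat\Delta_{n-1})$.

Suppose inductively that $\hat\Delta_{n-1}\le\Delta_{n-1}$. Since $\Psi$ is nonincreasing, $\hat\Delta_n-\Delta_n$ has a nonpositive derivative wherever it is positive. It starts at zero, so $\hat\Delta_n\le\Delta_n$. For $\underline c$ all inequalities are reversed. Therefore $\Delta_n=r'(a_n)$ with $A(\underline c_n,u)\le a_n\le A(\overline c_n,u)$, which is (4).

**Step 3: the sequences.** The left side of (3) equals $c_n\int_{c_{n-1}/c_n}^1v^{-\gamma}dv$. It increases from $0$ to $\infty$ with $c_n$, so the sequence is well defined. A finite limit of $c_n$ would make this expression tend to zero, so $c_n\to\infty$. Taylor's formula then gives
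$$c_n-c_{n-1}=1-\frac\gamma{2c_n}+O(c_n^{-2}).$$
Summing gives in turn $c_n\sim n$, $c_n=n+O(\log n)$ and $c_n=n-\frac\gamma2\log n+O(1)$.

For $\gamma<1$ we have $c_{n-1}/c_n=(1-(1-\gamma)/c_n)^{1/(1-\gamma)}$. Apply Bernoulli's inequality with exponent $-\gamma/(1-\gamma)$. It shows that $c_n-c_{n-1}$ is at most $1-\gamma/(c_n+\gamma)$ if $\gamma\le0$, and at least this quantity if $\gamma\ge0$. Equality holds for $n=1$.

If $\gamma\le0$, the increments are at least $1$, so $c_n+\gamma\ge n$. If $\gamma\ge0$, they are at least $1-\gamma$, so $c_n+\gamma\ge(1-\gamma)n$. Summing proves (5).

**Step 4: sharpness.** If $\xi\equiv\gamma$, then $w_n=ua_n$ satisfies
$$u\dot w_n=w_n\Big[1-\int_{w_{n-1}}^{w_n}(w_n/v)^\gamma dv\Big],\qquad w_0=0.$$
Suppose $w_{n-1}\to c_{n-1}$ and fix $\varepsilon>0$. For large $u$, the bracket exceeds a positive constant when $w_n\le c_n-\varepsilon$, and lies below a negative constant when $w_n\ge c_n+\varepsilon$. Hence $w_n\to c_n$. Since $uA(\nu,u)\to\nu$ and $A$ increases in $\nu$, we get $\nu_n(u)\to c_n$. ∎

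## Appendix B: Auxiliary Estimates

Let $\pi_m(s)=e^{-s}s^m/m!$ and $P_m=\sum_{j\le m}\pi_j$, so that $B_m=\pi_m/P_m$ and $A_m=P_{m-1}/P_m$. Let $Q$ be a Poisson$(s)$ variable conditioned on $Q\le m$, and put $M=m-Q$. Then $\mathbb EQ=sA_m$, and we set $\mu_m=\mathbb EM=m-sA_m$. Finally, let $h=\phi/\Phi$. The next lemma collects standard properties of Erlang's formula (compare [16]).

**Lemma 2.** *For $m\ge1$ and $s>0$:*

*(a) $m/(m+s)\le A_m\le m/s$ and $\delta_m\le A_m/m$.*

*(b) $s\delta_m=B_m\mu_m/A_m$ and $0\le1-s\delta_m\le2/(sB_m^2)$.*

*(c) $\mu_m\le A_m/B_m$ and $\|M\|_k\le C_k/B_m$.*

*(d) $\min(1,m/s)-A_m=\min(B_m,\mu_m/s)\le\sqrt{A_m/s}$.*

*(e) If $\tau=\log(m/s)\ge0$, then $B_m\le m^{-1/2}e^{-m\min(\tau,\tau^2)/3}\le m^{-1/2}e^{-(m-s)^2/(3m)}$.*

*(f) If $s\to\infty$ and $z=(m-s)/\sqrt s$ satisfies $|z|\le\log s$, then up to additive errors $O(s^{-1/2}\log^4s)$,*
$$\sqrt s\,\pi_m/\phi(z)=1,\qquad\sqrt s\,B_m=h(z),\qquad\mu_m/\sqrt s=z+h(z).$$

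*Proof.* Part (a) follows from $B_m=sB_{m-1}/(m+sB_{m-1})$, from $\mu_m\ge0$, and from concavity.

For $1\le j\le m$, we have $\Pr(M\ge j)=A_m\cdots A_{m-j+1}\le A_m^j$. This gives (c) and $\mathbb EM^2\le2A_m/B_m^2$. Part (b) now follows from (7) and $\operatorname{Var}Q=s\,\partial_s\mathbb EQ=sA_m(1-s\delta_m)$. For (d), bound the minimum by the geometric mean and use (b).

For (e), $P_m(s)\ge P_m(m)$ gives $B_m(s)\le B_m(m)e^{-m(\tau-1+e^{-\tau})}$. Here $B_m(m)\le m^{-1/2}$ by (d). Also $\tau-1+e^{-\tau}\ge\min(\tau,\tau^2)/3$ and $\tau\ge1-s/m$.

For (f), Stirling's formula gives $\sqrt s\,\pi_m=\phi(z)(1+O(s^{-1/2}\log^3s))$ when $|z|\le2\log s$. The Poisson and normal masses below $z=-2\log s$ are at most $e^{-2\log^2s}$. Summing gives $P_m=\Phi(z)(1+O(s^{-1/2}\log^3s))$ for $|z|\le\log s$. Now use $B_m=\pi_m/P_m$ and $\mu_m=m-s+sB_m$. ∎

**Lemma 3.** *Under Assumption A, $1/C\le a_m/A_m\le C$ and*
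$$\Big(\frac{a_m}{A_m}-1\Big)^2\le C\,\frac{\log^2(2m)}{m^2}\min\{1,\sqrt m\,B_m\}.$$

*Proof.* Theorem 2 and concavity give $\underline c_m/m\le a_m/A_m\le\overline c_m/m$. This proves everything except the factor $\sqrt mB_m$. For $s\ge m$, that factor is at least $\sqrt m\,\pi_m(m)\ge1/e$. So assume $s<m$, in which case $A_m\ge1/2$.

Let $d=\overline c_m-\underline c_m=O(\log 2m)$ and $\eta=\log(B_m/B_{m+1})$. Since $B_m/B_{m+1}=B_m+(m+1)/s$, we have $\eta\le\tau+2/\sqrt m$. Use the convexity of $-\log B$ when $\nu_m\le m$. When $\nu_m\ge m$, use the convexity of $B$ and $|\partial_\nu B(m,s)|\le\eta B_m$. In both cases $|a_m-A_m|\le B_m\,d\eta\,e^{d\eta}$.

If $d\le\sqrt m/12$, then Lemma 2(e) with $x=\sqrt m\,\tau$ gives
$$(a_m-A_m)^2/B_m\le d^2m^{-3/2}(x+2)^2e^{(x+2)/6-(x-1)/3}\le Cd^2m^{-3/2}.$$

Only finitely many $m$ remain. We have $\dot\Delta_1\le\Psi(0)$ and $\dot\Delta_m\le\Psi(0)-\Psi(\Delta_{m-1})\le\Delta_{m-1}$. Hence $\Delta_m$ and $1-a_m$ are $O(s^m)$ as $s\to0$, while $B_m\sim s^m/m!$. For each such $m$, the ratio $(a_m-A_m)^2/B_m$ is therefore bounded on $(0,m]$. ∎

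For a policy $b$, define the local loss by $\ell^b_0=0$ and
$$\ell_m^b=\Psi(\Delta_m)-r(b_m)+b_m\Delta_m=\int_{b_m}^{a_m}(v-b_m)\frac{g(v)}v\,dv.\tag{9}$$
We write $\ell_m$ for the local loss of the Erlang policy. Lemma 3 and (1) give
$$0\le\ell_m\le C\,A_mg(A_m)\frac{\log^2(2m)}{m^2}\min\{1,\sqrt m\,B_m\}.\tag{10}$$

Start the Erlang policy at $(n,u)$, and let $N_s$ be the stock when load $s$ remains. For $0\le m\le n$,
$$\Pr(N_s=m)=\frac{\pi_{n-m}(u-s)P_m(s)}{P_n(u)}=\frac{B_n(u)}{B_m(s)}\Pr(J=m),\quad J\sim\mathrm{Bin}(n,s/u).\tag{11}$$
To check this, note that $\pi_{n-m}(u-s)$ and $P_n(u)$ both solve $\dot x_n=x_{n-1}-x_n$. Their ratio then solves the backward equation $\dot x_n=A_n(x_{n-1}-x_n)$, and (11) has the right value at $u=s$. Summing over the values of $Q$ also shows that
$$N_s\overset{d}{=}M+\mathrm{Bin}(n-M,\,s/u),\tag{12}$$
where $M$ has parameters $(n,u)$.

## Appendix C: Proof of Theorem 3

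Write $\alpha,\beta,\delta,\mu$ for $A_n,B_n,\delta_n,\mu_n$ at load $u$, and put $\sigma=s/u$. Define
$$D_m=\Delta_m-r'(A_m),\qquad\chi(a)=\frac{\xi(a)g(a)}{2a},\qquad\rho_m=\int_{A_{m-1}}^{A_m}\big(g(v)-g(A_m)\big)dv.$$
Taylor's formula gives $D_m/g(A_m)=-(a_m/A_m-1)+O((a_m/A_m-1)^2)$. By Lemma 3, it suffices to prove
$$D_n(u)=\chi(\alpha)\,\delta\,\Lambda_n(u)+O(g(\alpha)/n).\tag{13}$$

**Step 1: an exact representation.** From (2) and (9), $\Psi(\Delta_m)=\int_0^{A_m}g-A_mD_m+\ell_m$. Together with (7), this gives
$$\dot D_m=-A_mD_m+A_{m-1}D_{m-1}+\rho_m+\ell_m-\ell_{m-1},\qquad D_m(0)=0,$$
where terms with index $0$ vanish. Write $(\Sigma x)_m=\sum_{j=1}^mx_j$. Then $W=\Sigma D$ solves
$$\dot W_m=A_m(W_{m-1}-W_m)+(\Sigma\rho)_m+\ell_m.$$

Let $\mathcal K_sx$ be the expectation of $x_{N_s}$ from $(n,u)$ minus its expectation from $(n-1,u)$. By (11), the likelihood ratio of the second law to the first is $(n-m)/((u-s)\alpha)$. Hence
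$$\mathcal K_sx=\frac{\mathbb E[(N_s-\bar N)\,x_{N_s}]}{(u-s)\alpha},\qquad\bar N=\mathbb EN_s=n-(u-s)\alpha.\tag{14}$$
Put $\mathcal G_s=\mathcal K_s\Sigma$. Apply Duhamel's formula to $W_n$ and $W_{n-1}$ and subtract. For $0\le s_0<u$ we obtain
$$D_n(u)=\mathcal G_{s_0}D(s_0)+\int_{s_0}^u\big[\mathcal G_s\rho(s)+\mathcal K_s\ell(s)\big]ds.\tag{15}$$

The rates $A_m$ increase in $m$, so the two stock processes can be coupled to differ by $0$ or $1$. Thus $\mathcal G_s$ gives each $m\ge1$ a weight between $0$ and $\Pr(N_s=m)$. By (7), $A_m$ solves the backward equation, so $\mathbb EA_{N_s}(s)=\alpha$. It follows that
$$\mathcal G_s(\delta_\cdot(s))=\delta,\qquad\mathcal G_s1=1-(u-s)\delta=\frac{\operatorname{Var}N_s}{(u-s)\alpha}.\tag{16}$$

**Step 2: pointwise estimates.** Assumption B and Lemma 2(a) give
$$\rho_m=\delta_m^2\Big[\chi(A_m)+O\Big(\frac{g(A_m)}{mA_m}\Big)\Big].\tag{17}$$
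For $m\ge2$ this is Taylor's formula, since $A_{m-1}\ge A_m/2$. For $m=1$ it follows from $\int_0^ag\le Kag(a)$.

Fix $\theta\in(0,1]$ and $s$ with $w=\theta s\ge1$. Put $\zeta_m=1+|m-w|/\sqrt w$, and write $\tilde O(x)$ for $O(\zeta_m^Cx)$. For $m\ge1$ we have $m/w\le\zeta_m$ and $w/m\le4\zeta_m^2$. Lemma 2(a) and (d) then give
$$|A_m-\theta|\le2\theta\zeta_m/\sqrt w,\qquad\theta/A_m\le5\zeta_m^2.\tag{18}$$
By (1), (10), (17) and Lemma 3,
$$\rho_m=\delta_m^2\Big[\chi(\theta)+\tilde O\Big(\frac{g(\theta)}{\theta\sqrt w}\Big)\Big],\quad\ell_m=\tilde O\Big(\frac{\theta g(\theta)}{w^{7/4}}\Big),\quad D_m=\tilde O\Big(\frac{g(\theta)\log2w}{w}\Big).\tag{19}$$

**Step 3: the constant $\kappa$.** We claim that, for $s\ge1$,
$$\sum_{m\ge1}P_m\mu_m\delta_m^2=\kappa/s+O(s^{-5/4}).\tag{20}$$
By Lemma 2(b), the summand equals $\pi_mB_m\mu_m^3/(sA_m)^2$. By Lemma 2(d) and (18) with $\theta=1$, it is $\pi_m\tilde O(1/s)$. So the terms with $|m-s|>\sqrt s\log s$ contribute $O(s^{-2})$. By Lemma 2(f), the remaining terms form a Riemann sum of mesh $s^{-1/2}$, equal to $s^{-1}\int\phi hk^3+O(s^{-5/4})$, where $k(z)=z+h(z)$.

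We have $h'=-hk$, $k'=1-hk$ and $\phi'=(h-k)\phi$. Therefore
$$(\phi h)'=\phi(h^2-2hk),\qquad(\phi h^2k)'=\phi(h^2-3h^2k^2),$$
$$(\phi hk^2)'=\phi(2hk-h^2k^2-2hk^3).$$
Integrating these identities over the line gives $\int\phi hk^3=\frac13\int\phi h^2=\kappa$.

**Step 4: loads near the stock.** Let $z=(n-u)/\sqrt u$ and $z^-=\max(-z,0)$. We show that, for all $n\ge1$ and $u\ge1$,
$$D_n(u)=\kappa\chi(1)\,\delta\log u+O\big((1+z^-)^C/u\big).\tag{21}$$
If $n\le u/2$, then $z^-\ge\sqrt u/2$, and (21) follows from $\delta\le1/u$ and (19) with $\theta=1$. If $n\ge2u$, then $D_n$ and $\delta\le B_{n-1}(u)$ are exponentially small in $n$ by Lemmas 2(e) and 3. Assume now that $u/2<n<2u$, so $\alpha\ge1/3$, and put $Z=1+|z|$.

For $j\ge0$, define
$$\Gamma_j(s)=\frac{\sum_{m>j}\rho_m-\ell_j}{B_j},\qquad e_j(s)=\frac{\sum_{m>j}\delta_m^2}{B_j}.$$
Since $\sum_{m>j}\delta_m=B_j$, we have $0\le e_j\le\min(1,1/s)$. For $s\le1$, (10) and (17) give $\Gamma_j=O(1)$. For $s\ge1$, with $\theta=1$,
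$$\Gamma_j=\chi(1)e_j+O(\zeta_j^Cs^{-5/4}).\tag{22}$$
For the terms with $j<m<s$ this uses (19) and $\zeta_m\le\zeta_j$. For those with $m\ge s$ it uses (17), $A_m\ge1/2$ and $B_m\le s^{-1/2}$. The term $\ell_j/B_j$ is bounded by (10).

The sequence $\Sigma\rho+\ell$ differs from $(-B_j\Gamma_j)_j$ by a constant, and $\bar N=(1-\sigma)\mu+n\sigma$. Take $s_0=0$ in (15), and use (11), (14) and $\delta=\beta\mu/(u\alpha)$. This gives
$$D_n(u)=\delta\int_0^u\mathbb E\Gamma_J\,ds+\frac\beta\alpha\int_0^u\frac{\mathbb E[(n\sigma-J)\Gamma_J]}{u-s}\,ds.\tag{23}$$
The binomial $J$ has mean $s+z\sqrt{s\sigma}$ and variance at most $2s(1-\sigma)$. For $s\ge1$ it satisfies $\|\zeta_J\|_k\le C_kZ$. Hence $\|\Gamma_J\|_2\le CZ^C/(1+s)$. By Cauchy–Schwarz, the second term of (23) is $O(Z^C\beta/\sqrt u)$.

For the first term, the total variation distance between $\mathrm{Bin}(n,\sigma)$ and Poisson$(n\sigma)$ is at most $\sigma$ [17]. By Pinsker's inequality, the distance between Poisson$(n\sigma)$ and Poisson$(s)$ is at most $|z|\sqrt\sigma$. Thus
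$$\mathbb Ee_J=\sum_j\pi_je_j+O(Z\sqrt\sigma/s).$$
Since $\pi_j/B_j=P_j$ and $\sum_{j<m}P_j=P_m\mu_m$, this sum is the left side of (20). With (22), we get $\int_0^u\mathbb E\Gamma_J\,ds=\kappa\chi(1)\log u+O(Z^C)$.

Lemma 2(d) gives $\beta\le(1+z^-)/\sqrt u$ and $\mu\le Z\sqrt u$, so $\delta\le3Z\beta/\sqrt u$. The total error in (23) is therefore $O(Z^C\beta/\sqrt u)$. This proves (21) for $z\le0$. For $z>0$, use $\beta\le u^{-1/2}e^{-z^2/6}$ from Lemma 2(e).

**Step 5: the case $\alpha u\beta^2\le1$.** For bounded $n$, (13) follows from Lemma 3, so let $n$ be large. If $u\le n/2$, then $D_n$ and $\delta$ are exponentially small, and (13) holds.

If $n/2<u\le n$, then $n\beta^2\le1$ by Lemma 2(e). If $u>n$, then $\alpha u\ge n/2$, so $n\beta^2\le2$. In that case $1-n/u\le\beta$ gives $u\le2n$ and $z^-\le2$. In both cases $\Lambda_n=\kappa\log u+O(1)$ and $\chi(\alpha)=\chi(1)+O(n^{-1/2})$. So (21) implies (13).

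**Step 6: the case $\alpha u\beta^2>1$.** Use (15) with $s_0=1/(\alpha\beta^2)$. For $s_0\le s<u$, apply Step 2 with $\theta=\alpha$ and $w=\alpha s\ge\beta^{-2}$. Put $\epsilon=\sqrt{s_0/s}=1/(\beta\sqrt w)$.

Lemma 2(c) gives $\mu\le\sqrt w$ and $\|M\|_k\le C_k\sqrt w$. In particular $n/2\le\alpha u\le n$. Since $n\sigma=w+\mu\sigma\le2w$, (12) gives $\mathbb E\zeta_{N_s}^k\le C_k$. From (16) and Lemma 2(b),
$$\mathcal G_s1=\sigma+(1-\sigma)(1-u\delta)=\sigma(1+O(\epsilon^2)),\qquad\operatorname{Var}N_s\le3w(1-\sigma).$$
We also have
$$\mathcal G_s\zeta^k\le C_k\sigma.\tag{24}$$
For $\sigma\ge1/2$, this holds because the weights of $\mathcal G_s$ are at most $\Pr(N_s=m)$. For $\sigma<1/2$, subtract the constant $(\Sigma\zeta^k)_{\lfloor w\rfloor}$ from $\Sigma\zeta^k$ in (14). The difference is $O(\sqrt w\,\zeta_m^{k+1})$, and $|m-\bar N|\le\sqrt w\,\zeta_m$. The result is $O(w/(\alpha u))=O(\sigma)$.

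Next, $s\delta_m=1+\tilde O(\epsilon)$. If $\zeta_m\le1/(4\epsilon)$, then (18) gives $B_m\ge\beta/2$ and Lemma 2(b) applies. Otherwise $0\le1-s\delta_m\le1\le4\zeta_m\epsilon$. So (19) and (24) give
$$\mathcal G_s\rho=\frac1{us}\Big[\chi(\alpha)+O\Big(\frac{\epsilon g(\alpha)}\alpha\Big)\Big].$$
By (14), (19) and Cauchy–Schwarz,
$$|\mathcal K_s\ell|\le\frac{Cg(\alpha)}{u\,w^{5/4}\sqrt{1-\sigma}}.$$
Now $\int_{s_0}^u\epsilon\,ds/s\le2$ and $\int_{s_0}^uw^{-5/4}(1-\sigma)^{-1/2}ds\le C/\alpha$. The integral in (15) is therefore
$$\frac{\chi(\alpha)}u\log\frac u{s_0}+O\Big(\frac{g(\alpha)}n\Big)=\chi(\alpha)\,\delta\log(1+n\beta^2)+O\Big(\frac{g(\alpha)}n\Big).\tag{25}$$
The last equality uses $0\le1-u\delta\le2s_0/u$ and $\log(u/s_0)=\log(1+n\beta^2)+O(1)$.

It remains to evaluate $\mathcal G_{s_0}D(s_0)$. If $\alpha\le1/2$, then $\alpha s_0\le4$, and (19) and (24) bound this term by $O(g(\alpha)/n)$. Also $\Lambda_n=\log(1+n\beta^2)+O(1)$, so (13) holds.

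If $\alpha>1/2$, then $s_0-\alpha s_0\le\sqrt{2s_0}$. The error in (21) at the state $(m,s_0)$ is thus $\tilde O(1/s_0)$. By (16) and (24),
$$\mathcal G_{s_0}D(s_0)=\kappa\chi(1)\,\delta\log s_0+O(1/n).$$
Here $|\chi(1)-\chi(\alpha)|\log s_0\le C\beta\log(2/\beta^2)\le C$, and $\log s_0=\log n-\log(1+n\beta^2)+O(1)$. Adding (25) proves (13). ∎

## Appendix D: Proof of Theorem 4

Let $N_s$ now be the stock under the policy $b$ in question. By Theorem 1 and Dynkin's formula, the loss equals $\mathbb E\int_0^u\ell^b_{N_s}(s)\,ds$. At most one sale occurs at each stock level, so
$$\mathbb E\int_0^ub_m(s)\mathbf 1\{N_s=m\}\,ds\le1.\tag{26}$$

**Part (a).** Let $\hat g=\max_{[\alpha,1]}g$. By (1), $A_mg(A_m)\le C\hat g\,(A_m+\alpha)$. By (10), (11) and $A_m\le m/s$, the loss is at most
$$C\beta\hat g\sum_{m=1}^n\frac{\log^2(2m)}{m^{3/2}}\int_0^u\Pr(J=m)\Big(\frac ms+\alpha\Big)ds.$$
This beta integral equals $1+\alpha u/(n+1)\le2$. The series converges, which proves the first bound.

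If $-k\le\xi\le0$, then $g\le g(1)$. By (5) and concavity, $0\le a_m/A_m-1\le kH_m/m$. So (9) gives $\ell_m\le\frac12g(1)A_m(kH_m/m)^2$. The second bound follows from (26) and the Euler sum $\sum_mH_m^2/m^2=17\pi^4/360<4.6$ [18].

**Part (b).** Put $z=(m-s)/\sqrt s$. By Lemma 2(a), $A_m\le b_m\le2A_m$. Lemma 2(c)–(e) give the following bounds.

- If $m\le s/2$, then $b_m/A_m-1\le1/(sB_m)\le1/m$.
- If $s/2<m\le s$, then $b_m-A_m\le\min\{s^{-1/2},1/(s-m)\}$.
- If $m>s$, then $(b_m-A_m)^2=B_m^2\le C/(m+(m-s)^2)$.

By (9) and Lemma 3, $\ell^b_m\le C$ for $s\le1$, and for $s\ge1$,
$$\ell_m^b\le Cb_m\frac{\log^2(2m)}{m^2}+\frac C{s(1+z^2)}.$$
The first term contributes $O(1)$ by (26).

For the second term, let $U(z)=\arctan(z-1)$. The load decreases as time passes, and $1-b_m=z^-/\sqrt s$. The generator applied to $U$ is therefore
$$-\partial_s[U(z)]+b_m\big[U(z-s^{-1/2})-U(z)\big]=\frac{U'(z)}{2s}\Big[|z|+\frac{2b_m(1-z)}{1+(1-z)^2}\Big]+O(s^{-3/2}).$$
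For $s\ge1$, the bracket on the right is at least $2/5$. When $|z|\le1/2$, its second term is at least $2/5$ because $b_m\ge1/2$. When $z\ge1$, the bracket is at least $z-\min\{2(z-1),1\}\ge1/2$. Elsewhere it is at least $|z|\ge1/2$.

Since $U$ is bounded, Dynkin's formula gives $\mathbb E\int_1^uU'(z)\,ds/s\le C$ along the stock process. As $U'(z)\ge1/(3(1+z^2))$, the upper bound follows.

For the lower bound, let $u=n$. The generator applied to $(m-s)^2$ is $2(m-s)(1-b_m)+b_m\le1$. Hence $\mathbb E(N_s-s)^2\le n-s$. For each $s\in[n/2,n]$, it follows that $|z|\le2$ with probability at least $3/4$. On that event, Lemma 2(d) and (f) give $b_m-A_m\ge1/(C\sqrt n)$, while $|a_m-A_m|=O(\log n/n)$. So $\ell_m^b\ge1/(Cn)$ for large $n$. Integrating over $[n/2,n]$ gives the claim.

**Part (c).** The local loss is zero for $m\le m_0$. For $m>m_0$, Theorem 3 and Lemma 3 give $|b_m/a_m-1|\le C/m$. So $b_m$ is positive once $m_0$ is large, and (9) gives $\ell_m^b\le Cb_m/m^2$. By (26), the loss is at most $C\sum_{m>m_0}m^{-2}\le C/m_0$. ∎

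## References

[1] M. J. Farooq and Q. Zhu, "Adaptive and resilient revenue maximizing dynamic resource allocation and pricing for cloud-enabled IoT systems," arXiv:1707.08691, 2017.

[2] S. C. Albright, "Optimal sequential assignments with random arrival times," *Management Science*, vol. 21, 1974.

[3] A. Gershkov and B. Moldovanu, "Dynamic revenue maximization with heterogeneous objects: A mechanism design approach," *American Economic Journal: Microeconomics*, vol. 1, 2009.

[4] G. Gallego and G. van Ryzin, "Optimal dynamic pricing of inventories with stochastic demand over finite horizons," *Management Science*, vol. 40, 1994.

[5] W. M. Kincaid and D. A. Darling, "An inventory pricing problem," *J. Math. Anal. Appl.*, vol. 7, 1963.

[6] R. P. McAfee and V. te Velde, "Dynamic pricing with constant demand elasticity," *Production and Operations Management*, vol. 17, 2008.

[7] T. Abdallah and J. Reed, "Regime-dependent approximations for the single-item dynamic pricing problem," *Operations Research*, vol. 74, no. 3, pp. 1388–1407, 2026.

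[8] T. Abdallah and J. Reed, "Dynamic pricing in the large market regime," working paper.

[9] J. Kong and K. Murthy, "Multiunit i.i.d. prophet inequalities via extreme value asymptotics," arXiv:2602.18756, 2026.

[10] F. Ekbatani, "Dynamic run-out pricing for perishable goods," arXiv:2610.17416, 2026.

[11] R. Atar and M. I. Reiman, "Asymptotically optimal dynamic pricing for network revenue management," *Stochastic Systems*, vol. 2, no. 2, pp. 232–276, 2012.

[12] S. Jasin, "Reoptimization and self-adjusting price control for network revenue management," *Operations Research*, vol. 62, 2014.

[13] Y. Wang and H. Wang, "Constant regret re-solving heuristics for price-based revenue management," *Operations Research*, vol. 70, 2022; arXiv:2009.02861.

[14] A. A. Jagers and E. A. van Doorn, "On the continued Erlang loss function," *Operations Research Letters*, vol. 5, 1986.

[15] R. E. Barlow and F. Proschan, *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston, 1975.

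[16] D. L. Jagerman, "Some properties of the Erlang loss function," *Bell System Technical Journal*, vol. 53, 1974.

[17] A. D. Barbour and P. Hall, "On the rate of Poisson convergence," *Math. Proc. Cambridge Philos. Soc.*, vol. 95, 1984.

[18] D. Borwein and J. M. Borwein, "On an intriguing integral and some series related to $\zeta(4)$," *Proc. Amer. Math. Soc.*, vol. 123, 1995.
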